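# The least exact continuous penalty for ℓ₀-regularized criteria with non-quadratic data terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Essafri, Calatroni and Soubies showed that a continuous penalty relaxes an $\ell_0$-regularized criterion exactly if the relaxed criterion is strictly concave in each variable wherever the penalty varies. We show that strict quasi-concavity suffices, so that curvature matters only at stationary points. Conversely, quasi-concavity is necessary whenever each penalty is selected from its own column and the associated observations. We compute the infimum of all exact penalties selected in this way. Outside degenerate cases, it is an $\ell_0$ Bregman relaxation given by a scalar differential equation. For least squares it is CEL0. For logistic and Kullback–Leibler data terms, its threshold can exceed every threshold allowed by concavity by an arbitrarily large factor. In the Kullback–Leibler case we obtain closed-form exact penalties that depend neither on the counts nor on the background. On a family of problems with $N$ variables, penalties of the same form leave one local minimizer, whereas concavity forces at least $2^{N-1}$.

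**Keywords:** $\ell_0$ regularization, exact relaxations, quasi-concavity, Bregman distances, logistic regression, Kullback–Leibler divergence.

## 1 Introduction

Many estimation tasks in statistics and imaging seek a model with few active variables. Penalizing their number leads to the NP-hard problem

$$\min_{x\in\mathcal C^N}J_0(x):=H(x)+\lambda_0\|x\|_0,\qquad H(x):=F_y(Ax)+\frac{\lambda_2}{2}\|x\|^2. \tag{1}$$

Here $A\in\mathbb R^{M\times N}$ has no zero column, $y\in\mathcal Y^M$, $\lambda_0>0$, $\lambda_2\ge0$, and $\mathcal C$ is $\mathbb R$ or $\mathbb R_{\ge0}$. The following assumption is in force throughout.

**Assumption 1.** We have $F_y(z)=\sum_m f(z_m;y_m)$. A set $\mathcal D\in\{\mathbb R,\mathbb R_{\ge0}\}$ contains $\mathcal C$ and the entries of $A$. On $\mathcal D$, each $f(\cdot;w)$, $w\in\mathcal Y$, is $C^2$, bounded below, and either strictly convex or affine. If $\lambda_2=0$, it is also coercive on $\mathcal D$.

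| Data term | $f(z;w)$ | $\mathcal Y$ | $\mathcal C=\mathcal D$ | $\lambda_2$ |
|---|---|---|---|---|
| Least squares (LS) | $(z-w)^2/2$ | $\mathbb R$ | $\mathbb R$ | $\ge0$ |
| Logistic regression (LR) | $\log(1+e^z)-wz$ | $\{0,1\}$ | $\mathbb R$ | $>0$ |
| Kullback–Leibler (KL), $b>0$ | $z+b-w\log(z+b)$ | $\mathbb R_{\ge0}$ | $\mathbb R_{\ge0}$ | $\ge0$ |
| Log-link Poisson regression (PR) | $e^z-wz$ | $\mathbb Z_{\ge0}$ | $\mathbb R$ | $>0$ |

*Table 1. The data terms used as examples.*

Let $J_\Phi(x)=H(x)+\sum_n\phi_n(x_n)$, with continuous $\phi_n$. This relaxation is *exact* if

- **(P1)** $J_\Phi$ and $J_0$ have the same global minimizers;
- **(P2)** every local minimizer of $J_\Phi$ is a local minimizer of $J_0$.

**Related works.** For least squares, Soubies, Blanc-Féraud and Aubert introduced the CEL0 penalty [2]. They then gave necessary and sufficient conditions for exactness, with CEL0 as the lower limit of the resulting class [3]. Carlsson [4] interpreted CEL0 as a quadratic envelope.

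For general data terms we know only of sufficient conditions. Bian and Chen [5] treat Lipschitz losses with a sufficiently steep capped-$\ell_1$ penalty. The closest work is that of Essafri, Calatroni and Soubies [1], who introduced the $\ell_0$ Bregman relaxations (B-rex). Let $\eta_n^\pm$ be the points at which $\phi_n$ reaches $\lambda_0$. Their main result [1, Theorem 9], and its corollary for folded concave penalties, give exactness when, for all $n$ and $x$,

$$t\mapsto J_\Phi(x^{(n)}+te_n)\ \text{ is strictly concave on }(\eta_n^-,0)\text{ and on }(0,\eta_n^+). \tag{CC}$$

They leave the best choice of penalty open. Later papers tailor B-rex to KL [6], add box constraints [7], study the landscape [8] and compute regularization paths [9]. All of them obtain exactness from (CC).

We borrow several ideas. As in [1, 3], exactness is proved by keeping minimizers out of the region where $J_\Phi<J_0$. Bounding the non-zero entries of minimizers through optimality conditions goes back at least to [10, 11]. Our lower bound uses the test-function argument of viscosity theory [12], and our regularity hypothesis is a form of Bach's self-concordance [13].

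**Contributions and outline.** Section 2 replaces (CC) by weaker conditions (Theorem 1), which can be met for every problem satisfying Assumption 1. It also proves that quasi-concavity is necessary when $\phi_n$ is chosen from the non-zero entries of column $n$ and the observations in those rows (Theorem 2). The explicit parameter choices of [1, 2, 6] are all of this kind.

Section 3 determines the pointwise infimum of the exact penalties of this kind (Theorem 3). Up to ties, penalties approaching it remove every local minimizer that any of the others removes.

Section 4 treats the data terms of Table 1, and Section 5 gives an exponential separation from (CC). The longer proofs are in the appendices.

**Notations.**

- $e_n$ is the $n$th basis vector, $\mathbf 1$ is the all-ones vector, and $x^{(n)}=x-x_ne_n$.
- $\sigma(x)$ is the support of $x$, and $(u)_+=\max(u,0)$.
- Primes on $f$ refer to its first argument.

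## 2 Exact relaxations without concavity

### 2.1 Definitions

**Definition 1.** A *penalty* is a continuous function $\phi:\mathcal C\to[0,\lambda_0]$ with $\phi(0)=0$ and *thresholds* $\eta^-<0<\eta^+$. It is strictly decreasing on $[\eta^-,0]$, strictly increasing on $[0,\eta^+]$, and equal to $\lambda_0$ elsewhere. We set $T(\phi)=(\eta^-,0)\cup(0,\eta^+)$. The negative side is omitted when $\mathcal C=\mathbb R_{\ge0}$.

From now on the $\phi_n$ are penalties, so $J_\Phi\le J_0$. They need not be concave or smooth. Every B-rex is a penalty. For a strictly convex generating function $\psi$, it is given on $t\ge0$ by

$$\phi(t)=\psi(0)-\psi(t)+\psi'(\alpha)t\quad(t\le\alpha),\qquad \phi(t)=\lambda_0\quad(t\ge\alpha),$$

where $\alpha>0$ makes the two expressions agree [1].

A function $h$ on an interval is *quasi-concave* if $h(t_2)\ge\min\{h(t_1),h(t_3)\}$ whenever $t_1<t_2<t_3$. It is *strictly quasi-concave* if this inequality is always strict. Minimizing over $[t_1,t_3]$ shows that a continuous function is strictly quasi-concave if and only if it has no interior local minimizer.

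### 2.2 Sufficient conditions

**Theorem 1 (Exact relaxation).** *Suppose that each index $n$ satisfies one of the following conditions.*

**(QC)** *For every $x\in\mathcal C^N$, the function $t\mapsto J_\Phi(x^{(n)}+te_n)$ is strictly quasi-concave on $[\eta_n^-,0]$ and on $[0,\eta_n^+]$.*

**(SC)** *The penalty $\phi_n$ is twice differentiable on $T(\phi_n)$, and for every $x\in\mathcal C^N$ with $x_n\in T(\phi_n)$ and $H(x)\le H(0)$,*

$$\partial_nH(x)+\phi_n'(x_n)=0\quad\Longrightarrow\quad\partial_n^2H(x)+\phi_n''(x_n)<0.$$

*Then $J_\Phi$ attains its minimum and is exact. Each local minimizer $\hat x$ of $J_\Phi$ has $\hat x_n\notin T(\phi_n)$ for all $n$, so $J_\Phi(\hat x)=J_0(\hat x)$.*

*Proof.* Let $\hat x$ be a local minimizer of $J_\Phi$. For $\tau\in[0,1]$ we have $\phi_n(\tau\hat x_n)\le\phi_n(\hat x_n)$. Hence $H(\tau\hat x)\ge H(\hat x)$ for $\tau<1$ close to $1$, and convexity gives $H(0)\ge H(\hat x)$.

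The number $\hat x_n$ locally minimizes the $n$th coordinate restriction, so either condition excludes $\hat x_n\in T(\phi_n)$. Consequently

$$J_0(x)\ge J_\Phi(x)\ge J_\Phi(\hat x)=J_0(\hat x)$$

for $x$ near $\hat x$, and for all $x$ if $\hat x$ is global. This proves (P2) and one inclusion in (P1).

If $\lambda_2>0$, then $J_\Phi$ attains its minimum by coercivity. Otherwise, cover $\mathcal C^N$ by the finitely many polyhedra on which each $x_n$ is required to lie below, between or above its thresholds. Fix one, and let $\omega$ be the set of indices of the middle type. There $J_\Phi$ is a continuous coercive function of $(Ax,x_\omega)$. This vector ranges over a polyhedron, which is closed, so the minimum is again attained.

It follows that $\min J_\Phi=\min J_0$. Since $J_\Phi\le J_0$, every global minimizer of $J_0$ minimizes $J_\Phi$. ∎

Strict concavity implies (QC), and the proof under (QC) uses no derivatives. Theorem 1 therefore contains [1, Theorem 9] and its folded concave extension. It also covers a capped-$\ell_1$ penalty whose slope exceeds $\sup|\partial_nH|$, because the restrictions are then strictly monotone on both intervals.

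**Corollary 1.** *Every problem satisfying Assumption 1 has an exact B-rex. One may take $\psi_n(t)=\gamma_nt^2/2$ with*

$$\gamma_n>\sup\{\partial_n^2H(x):x\in\mathcal C^N,\ H(x)\le H(0)\}.$$

*Proof.* The vector $Ax$ is bounded on this sublevel set, so the supremum is finite. Since $\phi_n''=-\gamma_n$ on $T(\phi_n)$, condition (SC) holds. ∎

In contrast, (CC) can be impossible to satisfy (Section 4.1).

### 2.3 Necessity

Fix $f,\mathcal C,\mathcal D,\lambda_0,\lambda_2$. The *pair* of a column consists of its non-zero entries $a\in(\mathcal D\setminus\{0\})^k$ and the observations $y\in\mathcal Y^k$ in the same rows. Up to an additive constant, every restriction of $H$ to the corresponding variable has the form

$$g_r(t)=F_y(r+ta)+\frac{\lambda_2}{2}t^2,\qquad r\in\mathcal D^k.$$

The *offset* $r$ is the contribution of the other variables.

**Definition 2.** Let $\phi$ be a penalty and $(a,y)$ a pair.

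- $\phi$ is *safe* if $g_r+\phi$ is strictly quasi-concave on $[\eta^-,0]$ and on $[0,\eta^+]$ for every $r\in\mathcal D^k$.
- $\phi$ is *admissible* if every problem (1) having a column with this pair has an exact relaxation that uses $\phi$ for that column.

Admissibility lets the other penalties depend on the whole problem. In particular, a rule that assigns penalties to pairs and always yields exact relaxations can only produce admissible penalties.

**Assumption 2.**

(a) For some $w_1,\dots,w_q\in\mathcal Y$, the function $P=\sum_jf(\cdot;w_j)$ has a unique minimizer $u_0$ on $\mathcal C$, and $u_0\ne0$.

(b) For some $L\ge0$ and all $z,z'\in\mathcal D$, $w\in\mathcal Y$,
$$|f''(z;w)-f''(z';w)|\le L\,|f'(z;w)-f'(z';w)|.$$

All four examples satisfy this assumption. In (a), use the observation $1$ for LS, the labels $(1,1,0)$ for LR, an integer larger than $b$ for KL, and $2$ for PR. Part (b) follows from $|f'''|\le Lf''$, with $L=0,\,1,\,2/b,\,1$ respectively.

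**Theorem 2 (Quasi-concavity is necessary).**

*(i) Safe penalties are admissible. A relaxation all of whose penalties are safe is exact.*

*(ii) Let Assumption 2(a) hold. If $\phi$ is admissible, then $g_r+\phi$ is quasi-concave on $[\eta^-,0]$ and on $[0,\eta^+]$ for every $r\in\mathcal D^k$.*

*Proof.* A safe penalty satisfies (QC) in every problem containing its pair. For the other variables, use safe penalties or those of Corollary 1. Theorem 1 then gives (i). Part (ii) is proved in Appendix A. ∎

**Remark 1.** The two conditions differ only when some $g_r+\phi$ is constant on an interval, as happens for CEL0. This borderline case does not affect the infimum computed next.

## 3 On the optimal choice of the penalty

Fix a pair $(a,y)$ and let Assumption 2 hold. We work on $t\ge0$ and write $\eta=\eta^+$. If $\mathcal C=\mathbb R$, the negative side is obtained by replacing $a$ with $-a$. The two sides of a safe penalty can be chosen independently.

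### 3.1 Curvature at a prescribed slope

Set

$$S(z)=-\sum_ma_mf'(z_m;y_m),\qquad Q(z)=\sum_ma_m^2f''(z_m;y_m),$$

so that $g_r'(t)=\lambda_2t-S(r+ta)$ and $g_r''(t)=\lambda_2+Q(r+ta)$. Let $Z_t=ta+\mathcal D^k$, $I_t=S(Z_t)$ and $\bar s(t)=\sup I_t$.

Condition (CC) involves the largest curvature over all offsets. For quasi-concavity, the relevant quantity is the largest curvature at a given slope:

$$K(t,s)=\sup\{Q(z):z\in Z_t,\ S(z)=s\},\qquad s\in I_t. \tag{2}$$

When $\mathcal D=\mathbb R$, it does not depend on $t$ and we write $K(s)$. We also need

$$\Gamma=\int_0^\infty(\bar s(t)-\lambda_2t)_+\,dt.$$

Appendix B shows that $\Gamma=\sup_{r,\,t\ge0}\,(g_r(0)-g_r(t))$. Thus $\Gamma$ measures how much $H$ can decrease when this variable becomes positive.

### 3.2 The least penalty

Let $\phi^\star$ be the pointwise infimum of the admissible penalties.

**Theorem 3 (Least exact penalty).** *Exactly one of the following cases occurs.*

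*(a) $K\equiv+\infty$. Then no penalty is admissible.*

*(b) $K$ is finite and $\Gamma>\lambda_0$. Then, for every $\theta$ close to $1$, the problem*

$$s'(t)=-\theta K(t,s(t)),\qquad s(\alpha)=\lambda_2\alpha,\qquad\int_0^\alpha(s(t)-\lambda_2t)\,dt=\lambda_0 \tag{3}$$

*has a unique solution $(\alpha_\theta,s_\theta)$ with $s_\theta(t)\in\operatorname{int}I_t$ on $[0,\alpha_\theta]$. The function*

$$\beta_\theta(t)=\int_0^{\min(t,\alpha_\theta)}(s_\theta(\tau)-\lambda_2\tau)\,d\tau$$

*is a B-rex on $\mathbb R_{\ge0}$. It is safe for $\theta>1$, it tends uniformly to $\beta_1$ as $\theta\to1$, and*

$$\phi^\star=\beta_1.$$

*(c) $K$ is finite and $\Gamma\le\lambda_0$. Then $\phi^\star(t)=\int_0^t(\bar s(\tau)-\lambda_2\tau)_+\,d\tau$, and $\min\{\lambda_0,\phi^\star(t)+\varepsilon t\}$ is safe for every $\varepsilon>0$.*

*Proof.* See Appendix B. ∎

Case (b) is the main one, since in case (c) the variable can never gain more than it costs. When $\mathcal D=\mathbb R$, equation (3) is solved by quadrature. The threshold $\alpha=\alpha_1$ and the initial slope $\ell=s_1(0)$ then satisfy

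$$\alpha=\int_{\lambda_2\alpha}^{\ell}\frac{ds}{K(s)},\qquad\lambda_0+\frac{\lambda_2}{2}\alpha^2=\int_{\lambda_2\alpha}^{\ell}\frac{s\,ds}{K(s)}.$$

### 3.3 Local minimizers that can be eliminated

As observed in [1, Section 4.2], a good penalty should have large thresholds and small slopes at the origin. The function $\phi^\star$ optimizes both at once.

Consider a problem in which every column has finite $K$. Let $\alpha_n^\pm$ be the possibly infinite endpoints of $\{\phi_n^\star<\lambda_0\}$, and let $\ell_n^\pm$ be the one-sided derivatives of $\phi_n^\star$ at $0$. Set $\ell_n^-=-\infty$ if $\mathcal C=\mathbb R_{\ge0}$.

**Corollary 2.** *Let $\hat x$ be a local minimizer of $J_0$.*

*(i) Suppose that $\hat x_n\notin[\alpha_n^-,\alpha_n^+]$ for all $n\in\sigma(\hat x)$, and $-\partial_nH(\hat x)\in(\ell_n^-,\ell_n^+)$ for all other $n$. Then $\hat x$ is a local minimizer of $J_\Phi$ for every choice of admissible penalties.*

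*(ii) Suppose that $\hat x_n\in(\alpha_n^-,\alpha_n^+)$ for some $n\in\sigma(\hat x)$, or $-\partial_nH(\hat x)\notin[\ell_n^-,\ell_n^+]$ for some $n\notin\sigma(\hat x)$. Then the safe penalties of Theorem 3 eliminate $\hat x$ once $\theta-1$ and $\varepsilon$ are small enough.*

*Proof.* (i) We have $\partial_nH(\hat x)=0$ on the support, and $\phi_n^\star\le\phi_n\le\lambda_0$. For $x$ near $\hat x$, convexity of $H$ therefore gives

$$J_\Phi(x)-J_\Phi(\hat x)\ge\sum_{n\notin\sigma(\hat x)}\big(\partial_nH(\hat x)\,x_n+\phi_n(x_n)\big)\ge0. \tag{4}$$

(ii) The values and initial slopes of the safe penalties converge to those of $\phi_n^\star$. Eventually, either $\hat x_n\in T(\phi_n)$, which Theorem 1 excludes, or $J_\Phi$ has a negative directional derivative at $\hat x$. ∎

## 4 Explicit computations for some data terms

All comparisons with (CC) rest on the following bound.

**Lemma 1.** *If $g$ is $C^2$ and $g+\phi$ is concave on $[0,\eta]$, then $\int_0^\eta tg''(t)\,dt\le\lambda_0$.*

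*Proof.* The left derivative of $g+\phi$ at $\eta$ is at least $g'(\eta)$. Concavity gives $g(\eta)+\lambda_0-g(0)\ge\eta g'(\eta)$. Integration by parts concludes. ∎

### 4.1 Least squares and Poisson regression

For LS, $K=\|a\|^2$ and $\Gamma=\infty$. Hence $\phi^\star$ is the quadratic B-rex with curvature $\lambda_2+\|a\|^2$. For $\lambda_2=0$ this is CEL0, in agreement with [3].

For PR, no penalty satisfies (CC) once its column shares a non-zero row $m$ with another column. Indeed, $r_m$ can then be arbitrarily large, while Lemma 1 requires $e^{r_m}\int_0^\eta t\,a_m^2e^{a_mt}\,dt\le\lambda_0$.

Here $S=\langle a,y\rangle-\sum_ma_me^{z_m}$ and $Q=\sum_ma_m^2e^{z_m}$. If $a$ is positive, then $K(s)=\|a\|_\infty(\langle a,y\rangle-s)$, and Theorem 3 supplies safe penalties. If $a$ has entries of both signs, then $K=\infty$. In that case the penalty must use information beyond its pair, as in Corollary 1.

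### 4.2 Logistic regression

**Proposition 1.** *For LR, let $s_0=\sum_ma_m(y_m-\frac12)$. Then $I_t=\{s:|s-s_0|<\|a\|_1/2\}$ and*

$$K(s)=\frac{\|a\|^2}{4}-\sum_m\min\Big\{\frac{|a_m|}{2},\mu\Big\}^2,\quad\text{where}\quad\sum_m\min\Big\{\frac{|a_m|}{2},\mu\Big\}=|s-s_0|.$$

*If $\Gamma>\lambda_0$, the threshold of $\phi^\star$ satisfies*

$$\alpha_1>\alpha_{\rm CC}:=\sqrt{\frac{2\lambda_0}{\lambda_2+\|a\|^2/4}}.$$

*If the other columns span $\mathbb R^M$, every penalty satisfying (CC) has $\eta\le\alpha_{\rm CC}$.*

*Proof.* The variables $v_m=a_m\big(\frac12-(1+e^{-z_m})^{-1}\big)$ range over the open box $|v_m|<|a_m|/2$. They satisfy $S=s_0+\sum_mv_m$ and $Q=\|a\|^2/4-\|v\|^2$. A non-empty slice $\{\sum_mv_m=s-s_0\}$ of the open box is dense in the same slice of the closed box. By the KKT conditions, the point of least norm in the latter is $v_m=\operatorname{sign}(s-s_0)\min\{|a_m|/2,\mu\}$. This gives $K$.

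Integration by parts in (3) yields

$$\lambda_0=\int_0^{\alpha_1}t\,\big(\lambda_2+K(s_1(t))\big)\,dt. \tag{5}$$

The function $s_1$ is strictly decreasing, and $K(s)<\|a\|^2/4$ for $s\ne s_0$. Hence $\alpha_1>\alpha_{\rm CC}$.

Finally, let $\gamma=\lambda_2+\|a\|^2/4$. Under the spanning hypothesis, every offset $r=-t_0a$ occurs, and it gives $g_r''(t_0)=\gamma$. For each $\varepsilon>0$, (CC) thus makes $\phi(t)+(\gamma-\varepsilon)t^2/2$ concave near every $t_0\in(0,\eta)$, and hence on $[0,\eta]$. Apply Lemma 1 and let $\varepsilon\to0$. ∎

**Example 1 (Rare labels).** Take a binary feature, so that $a=\mathbf 1\in\mathbb R^k$. Suppose that $k_+$ of its labels equal $1$, with $k_+^2>2\lambda_0\lambda_2$. Then

$$\Gamma=\frac{k_+^2}{2\lambda_2}>\lambda_0,\qquad K(s)=(k_+-s)\Big(1-\frac{k_+-s}{k}\Big).$$

Equation (3) is the logistic equation for $k_+-s$. Thus $\phi^\star$ is generated by $k\log(1+e^{t-\tau})+\lambda_2t^2/2$ for a suitable shift $\tau$. Since $K(s)\le k_+$ for $s\ge0$, equation (5) gives

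$$\frac{\alpha_1}{\alpha_{\rm CC}}\ge\sqrt{\frac{\lambda_2+k/4}{\lambda_2+k_+}}.$$

This ratio is unbounded as $k\to\infty$ with $k_+$ fixed.

### 4.3 Kullback–Leibler divergence

For $\gamma,c>0$, let

$$\psi_{\gamma,c}(t)=\|a\|_1t+\frac{\lambda_2}{2}t^2-\gamma\log(1+t/c).$$

Call $(\gamma,c)$ *calibrated* if $\min_{t\ge0}\psi_{\gamma,c}=-\lambda_0$. This minimum is continuous in $(\gamma,c)$ and vanishes for $\gamma\le c\|a\|_1$. Elsewhere it is strictly monotone in each parameter, and it tends to $-\infty$ as $\gamma\to\infty$ or $c\to0$. Each value of one parameter therefore has exactly one calibrated partner.

For calibrated parameters, let $\alpha$ be the minimizer of $\psi_{\gamma,c}$. The associated B-rex is

$$\beta_{\gamma,c}(t)=-\psi_{\gamma,c}(\min\{t,\alpha\}).$$

If $\lambda_2=0$, let $\rho\in(0,1)$ solve $\rho-1-\log\rho=\lambda_0/\gamma$. Then

$$c=\frac{\gamma\rho}{\|a\|_1},\qquad\alpha=\frac{\gamma(1-\rho)}{\|a\|_1},\qquad\beta_{\gamma,c}'(0)=\|a\|_1\Big(\frac1\rho-1\Big). \tag{6}$$

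Write $y_{\min}$ for the smallest positive observation of the pair, or $+\infty$ if there is none.

**Theorem 4 (Closed-form penalties for KL).** *Let $(\gamma,c)$ be calibrated.*

*(i) The penalty $\beta_{\gamma,c}$ is safe if $c<b/\|a\|_\infty$ or if $\gamma<y_{\min}$. In particular, any $\gamma<1$ gives a penalty that is safe for all integer data and all $b>0$.*

*(ii) If $\gamma=y_{\min}=y_m$ and $b<ca_m$ for some $m$, then $\phi^\star=\beta_{\gamma,c}$.*

*(iii) Let all columns of $A$ have the same $\ell_1$ and $\ell_\infty$ norms as $a$, as for a periodic convolution, and let $c=b/\|a\|_\infty$. If $\Phi$ satisfies (P1) for this matrix and all $y\in\mathbb R_{\ge0}^M$, then $\phi_n\ge\beta_{\gamma,c}$ for every $n$.*

*Proof.* (i) Put $u_m=a_m/(r_m+ta_m+b)$, which ranges over $(0,1/(t+b/a_m)]$. On $(0,\alpha)$, the function $h=g_r+\beta_{\gamma,c}$ satisfies

$$h'=\frac{\gamma}{t+c}-\sum_my_mu_m,\qquad h''=\sum_my_mu_m^2-\frac{\gamma}{(t+c)^2}.$$

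At a zero of $h'$, some $y_m$ is positive and

$$h''=\sum_my_mu_m\Big(u_m-\frac1{t+c}\Big). \tag{7}$$

If $c<b/\|a\|_\infty$, then $u_m<1/(t+c)$ for all $m$. If $\gamma<y_{\min}$, the same holds whenever $y_m>0$, because $y_mu_m\le\gamma/(t+c)$. In both cases $h''<0$, so $h$ has no interior local minimizer.

(ii) Let $s(t)=\gamma/(t+c)-\|a\|_1$. Since $b/a_m<c$, we have $-\|a\|_1=\inf I_t<s(t)<\bar s(t)$. Calibration then gives $\Gamma>\lambda_0$.

The argument for (7), with weak inequalities, shows that $K(t,s(t))\le\gamma/(t+c)^2$. Equality follows by letting $u_j\to0$ for $j\ne m$ while keeping $\sum_jy_ju_j=\gamma/(t+c)$. Thus $(\alpha,s)$ solves (3) with $\theta=1$.

(iii) Choose $m$ with $a_{mn}=\|a\|_\infty$, and take $y=\gamma e_m$. Subadditivity of $u\mapsto\log(1+u)$ gives

$$H(x)-H(0)\ge\sum_j\psi_{\gamma,c}(x_j)\ge-\lambda_0\|x\|_0.$$

Hence $0$ minimizes $J_0$, and by (P1) it minimizes $J_\Phi$. Since $H(te_n)-H(0)=\psi_{\gamma,c}(t)$, we obtain $\phi_n\ge-\psi_{\gamma,c}$. Monotonicity of $\phi_n$ completes the proof. ∎

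For the matrices in (iii), letting $c\uparrow b/\|a\|_\infty$ in (i) shows that the bound is sharp. It is the infimum of all data-independent exact penalties, including those that use the entire matrix.

In comparison, Lemma 1 with $g=g_0$ shows that (CC) forces $y_m\big(\log(1+a_m\eta/b)-1\big)\le\lambda_0$ for each $m$. Therefore

$$\eta\le\frac{b}{a_m}\big(e^{1+\lambda_0/y_m}-1\big)\qquad\text{whenever }y_m>0. \tag{8}$$

If the pair has a positive observation, all penalties allowed by (CC) collapse to the $\ell_0$ penalty as $b\to0$. The safe penalties with $\gamma<y_{\min}$ do not depend on $b$.

## 5 An illustration in arbitrary dimension

The following model has an unknown constant intensity and a possible spike at every pixel except the first.

**Proposition 2.** *Consider KL with $N\ge2$ and*

$$A=[\mathbf 1,e_2,\dots,e_N],\quad y=(1,2,\dots,2),\quad\lambda_0=1,\quad\lambda_2=0,\quad0<b\le\frac1{21N}.$$

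*(i) Every relaxation satisfying (CC) has at least $2^{N-1}$ strict local minimizers. So does every capped-$\ell_1$ relaxation whose slopes are at least $\sup|\partial_nH|$.*

*(ii) The calibrated penalties with $\gamma_1=1/2$ and $\gamma_n=3/2$ for $n\ge2$ give an exact relaxation with a single local minimizer.*

*Proof.* For $E\subseteq\{2,\dots,N\}$, put $j=N-|E|$. Solving $\partial_nH=0$ for $n\in\{1\}\cup E$ shows that $J_0$ has exactly one local minimizer $x^E$ with this support:

$$x_1^E=2-\frac1j-b,\qquad x_n^E=\frac1j\quad(n\in E).$$

Its non-zero entries are at least $1/N$. Outside its support, $\partial_nH(x^E)=1-2/(2-1/j)\ge-1$.

(i) Under (CC), inequality (8) gives $\eta_n\le b(e^{3/2}-1)<1/N$. In the capped-$\ell_1$ case, $1/\eta_n\ge|\partial_nH(0)|>N$. In both cases $\phi_n$ is concave on $[0,\eta_n]$, so $\phi_n(t)\ge2t$ there. Thus (4) holds at every $x^E$. Its first inequality is strict for $x\ne x^E$, because $H$ is strictly convex.

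(ii) Exactness follows from Theorems 4(i) and 2(i). For the first column, $\rho=e^{\rho-3}>e^{-3}$, so (6) gives $\phi_1'(0)<N(e^3-1)<20N$. At any point with $x_1=0$, we have $\partial_1H\le N-1/b\le-20N$. Every local minimizer of $J_\Phi$ therefore has $x_1>0$, and by (P2) it is some $x^E$.

For $n\ge2$, the equation $\rho-1-\log\rho=2/3$ gives $\rho<1/3$. By (6) the threshold exceeds $1$. Theorem 1 then forces $E=\emptyset$, and it also guarantees that a minimizer exists. ∎

## 6 Conclusions and outlook

Exactness requires control of the curvature only where the slopes of the loss and the penalty cancel. This makes no difference for least squares, whose curvature is constant. For other data terms it gives smaller exact penalties than (CC), and Theorem 3 determines how small they can be.

Apart from Theorem 4(iii), our optimality statements concern separable penalties selected from one column and its observations. A penalty designed from the whole instance may be smaller, and finding the best one remains open. We have not studied how algorithms perform on the new relaxations.

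## Appendix A. Proof of Theorem 2(ii)

By symmetry, it suffices to treat $[0,\eta^+]$. Suppose that, for some offset $r$ and some $0\le t_1<t_2<t_3\le\eta^+$,

$$(g_r+\phi)(t_2)<\min\{(g_r+\phi)(t_1),(g_r+\phi)(t_3)\}. \tag{9}$$

Let $\mathcal M(r)$ be the set of minimizers of $g_r+\phi$ on $[t_1,t_3]$. Inequality (9) persists for nearby offsets $r'$, and then $\mathcal M(r')\subset(t_1,t_3)$.

**Step 1: we may assume that $g_r'$ does not vanish on $\mathcal M(r)$.** If all the $f(\cdot;y_m)$ were affine, boundedness from below would make $g_r$ non-decreasing on $\mathbb R_{\ge0}$, contradicting (9). Hence $G(t)=F_y(r+ta)$ is strictly convex.

Suppose that, for every small $\tau\ge0$, the set $\mathcal M(r+\tau a)$ contains a zero $t_\tau$ of

$$g_{r+\tau a}'(t)=G'(t+\tau)+\lambda_2t.$$

This expression is continuous and strictly increasing in both $t$ and $\tau$. Thus $t_\tau$ is unique, continuous in $\tau$ and strictly decreasing, and its values fill a non-degenerate interval. At $t=t_\tau$, minimality gives

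$$0\le\phi(t)-\phi(t-h)\le g_{r+\tau a}(t-h)-g_{r+\tau a}(t)=o(h)\qquad(h\downarrow0).$$

A continuous function with zero left derivative throughout an interval is constant there. This contradicts Definition 1, so some offset $r+\tau a$ has the required property.

**Step 2: a second variable produces the offset.** Take $P$ and $u_0$ from Assumption 2(a). Limits of minimizers on $[t_1,t_3]$ are minimizers, so the property of Step 1 also holds for nearby offsets. We can therefore choose $0<\delta<|u_0|$ such that, for $|u-u_0|\le\delta$, the set $\mathcal M(ur/u_0)$ lies in $(t_1,t_3)$ and contains no zero of $g_{ur/u_0}'$.

Consider the matrix

$$A=\begin{pmatrix}a&r/u_0\\0&\mathbf 1\end{pmatrix},$$

with observations $y$ in the upper block and $\nu$ copies of $(w_1,\dots,w_q)$ in the lower block. This problem satisfies Assumption 1, and its first column has pair $(a,y)$. For any second penalty $\phi_2$,

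$$J_\Phi(t,u)=g_{ur/u_0}(t)+\phi(t)+\frac{\lambda_2}{2}u^2+\phi_2(u)+\nu P(u).$$

On the rectangle $R=[t_1,t_3]\times[u_0-\delta,u_0+\delta]$, all terms except the last are bounded independently of $\nu$ and $\phi_2$. Moreover, $P(u_0\pm\delta)>P(u_0)$. Hence, for one sufficiently large $\nu$ and every $\phi_2$, a minimizer $(\hat t,\hat u)$ over $R$ satisfies $|\hat u-u_0|<\delta$.

Since $\hat t\in\mathcal M(\hat ur/u_0)$, this point is interior to $R$ and is a local minimizer of $J_\Phi$. But $\hat t\ne0$ and $\partial_1H(\hat t,\hat u)\ne0$, so it is not a local minimizer of $J_0$. Thus (P2) fails for every $\phi_2$, and $\phi$ is not admissible. ∎

## Appendix B. Proof of Theorem 3

Set $r_j=-ja$ if $\mathcal D=\mathbb R$, and $r_j=a/j$ if $\mathcal D=\mathbb R_{\ge0}$. Each term of $S(z+\tau a)$ is non-increasing in $\tau$, so $S(r_j+ta)\uparrow\bar s(t)$ as $j\to\infty$. Convexity gives, for every offset $r$ and $0\le t\le\infty$,

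$$g_r(0)-\inf_{[0,t]}g_r=\int_0^t(-g_r')_+\le\int_0^t(\bar s(\tau)-\lambda_2\tau)_+\,d\tau. \tag{10}$$

By monotone convergence, this bound is approached along $r_j$. This proves the interpretation of $\Gamma$ in Section 3.1.

If all the $f(\cdot;y_m)$ are affine, then $K=0$ and $\Gamma=0$, which falls under case (c). Outside the proof of that case, we assume that they are not all affine.

### B.1 Regularity of $K$

**Lemma 2.** *Let $L'=L\|a\|_\infty$.*

*(i) We have $Q>0$. The lower endpoint $\underline s$ of the interval $I_t$ is independent of $t$ and is not attained. Moreover, $\underline s<\lambda_2\alpha$ for all $\alpha>0$.*

*(ii) Either $K$ is finite everywhere, or $K\equiv\infty$ and $\bar s\equiv\infty$.*

*(iii) A finite $K$ extends to a continuous non-negative function on $[0,\infty)\times(\underline s,\infty)$ that is $L'$-Lipschitz in $s$. If $\bar s$ is finite, it solves $s'=-K(t,s)$.*

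*Proof.* By Assumption 2(b) and Gronwall's inequality, a function $f''(\cdot;w)$ that vanishes somewhere vanishes identically. Thus $Q>0$.

Along a ray $z+\tau a$, the function $S$ has derivative $-Q$ and decreases to $\underline s=\inf_{\mathcal D^k}S$. The derivative of $F_y$ along this ray is $-S$. Boundedness from below gives $\underline s\le0$, and coercivity gives $\underline s<0$ when $\lambda_2=0$. This proves (i).

Call $z,z'$ *ordered* if the numbers $a_m(z_m-z_m')$ are all non-negative or all non-positive. For ordered vectors, Assumption 2(b) gives

$$|Q(z)-Q(z')|\le L'|S(z)-S(z')|. \tag{11}$$

Given $z\in Z_t$ and $\tilde s\in I_t$, there is $z'\in Z_t$ ordered with $z$ such that $S(z')=\tilde s$. If $\mathcal D=\mathbb R_{\ge0}$ and $\tilde s>S(z)$, take it on the segment from $z$ to $ta$. Otherwise, take it on the line $z+\mathbb Ra$. Consequently

$$K(t,s)\le K(t,\tilde s)+L'|s-\tilde s|\qquad(s,\tilde s\in I_t). \tag{12}$$

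*Case $\mathcal D=\mathbb R$.* By (12), $K$ is either identically infinite or Lipschitz. If $\bar s<\infty$, then $\tau\mapsto Q(z-\tau a)$ is integrable on $\mathbb R_{\ge0}$, so its lower limit at infinity is zero. Inequality (11) then gives $K(s)\le L'(\bar s-s)$. Extend $K$ by zero for $s\ge\bar s$.

*Case $\mathcal D=\mathbb R_{\ge0}$.* Here $\bar s(t)=S(ta)$, and every $z\in Z_t$ is ordered with $ta$. By (11),

$$K(t,\bar s(t))=Q(ta)=-\bar s'(t).$$

Hence $K$ is finite by (12). Extend it by this value for $s>\bar s(t)$.

It remains to prove continuity in $t$. Let $t<t'$, $s\in I_{t'}$ and $\Delta=\bar s(t)-\bar s(t')$. Given $z\in Z_t$, the componentwise maximum $z'=\max(z,t'a)$ belongs to $Z_{t'}$ and is ordered with $z$. It also satisfies $0\le S(z)-S(z')\le\Delta$. Using (11), (12) and $Z_{t'}\subset Z_t$, we obtain

$$0\le K(t,s)-K(t',s)\le2L'\Delta.$$

Together with (12) and the continuity of $\bar s$, this proves the claim. ∎

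When $\mathcal C=\mathbb R$, replacing $a$ by $-a$ replaces $K(s)$ by $K(-s)$. So $K$ is finite for both half-lines or for neither.

### B.2 A comparison principle

**Lemma 3.** *Let $\chi$ be a penalty on $\mathbb R_{\ge0}$ with threshold $\alpha$, of class $C^2$ on $[0,\alpha]$, with $\chi'(\alpha)=0$. Suppose that for each $t\in(0,\alpha]$ some offset $r$ satisfies*

$$(g_r+\chi)'(t)=0,\qquad(g_r+\chi)''(t)>0,$$

*where derivatives at $\alpha$ are taken from the left. Then $\chi\le\phi$ on $\mathbb R_{\ge0}$ for every admissible $\phi$.*

*Proof.* The difference $\phi-\chi$ vanishes at $0$ and is non-decreasing on $[\alpha,\infty)$. If it is negative somewhere, it attains a negative minimum at some $t_0\in(0,\alpha]$. Then $\phi(t_0)<\lambda_0$, so $t_0<\eta$.

Take the offset associated with $t_0$ and write

$$g_r+\phi=(g_r+\chi)+(\phi-\chi).$$

If $t_0<\alpha$, it is a strict local minimizer of the first term and a minimizer of the second. If $t_0=\alpha$, the same argument applies on the left of $\alpha$. On the right, $g_r$ is non-decreasing because $g_r'(\alpha)=0$, and $\phi$ is strictly increasing.

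In both cases $g_r+\phi$ has a strict local minimizer in $(0,\eta)$. This contradicts Theorem 2(ii). ∎

### B.3 The three cases

By Lemma 2(ii), the three cases are exhaustive.

**Case (a).** Let $\chi$ be the quadratic B-rex with an arbitrary threshold $\alpha>0$. For $t\in(0,\alpha]$, the number $\chi'(t)+\lambda_2t$ lies in $I_t=(\underline s,\infty)$. Since $K=\infty$, Lemma 3 applies. An admissible penalty would thus equal $\lambda_0$ at every $\alpha>0$, contradicting continuity at zero.

**Case (b): existence and uniqueness.** Let $\bar\alpha=\sup\{t\ge0:\bar s(t)>\lambda_2t\}$, which is positive because $\Gamma>0$. For $\alpha>0$, we have $\lambda_2\alpha\in\operatorname{int}I_\alpha$ exactly when $\alpha<\bar\alpha$.

For such an $\alpha$ and $\theta>0$, solve $s'=-\theta K(t,s)$ backwards from $s(\alpha)=\lambda_2\alpha$, using the extension of Lemma 2. The solution $s_{\theta,\alpha}$ stays at or above $\lambda_2\alpha>\underline s$. By the Cauchy–Lipschitz theorem, it is unique, exists on $[0,\alpha]$ and depends continuously on $(\theta,\alpha)$. For $\theta=1$ it stays strictly below $\bar s$, because $\bar s$ is either infinite or another solution. Define

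$$\Lambda(\theta,\alpha)=\int_0^\alpha(s_{\theta,\alpha}(t)-\lambda_2t)\,dt.$$

If $\alpha<\alpha'<\bar\alpha$, then $s_{\theta,\alpha'}(\alpha)>\lambda_2\alpha'\ge\lambda_2\alpha$. Solutions cannot cross, so $s_{\theta,\alpha'}>s_{\theta,\alpha}$ on $[0,\alpha]$. Thus the continuous function $\Lambda(\theta,\cdot)$ is strictly increasing and tends to zero as $\alpha\downarrow0$.

By (10), some $r=r_j$ has $g_r(0)-\min_{t\ge0}g_r>\lambda_0$. Let $\alpha>0$ be the minimizer and $v(t)=S(r+ta)$. Then $\lambda_2\alpha=v(\alpha)<\bar s(\alpha)$, so $\alpha<\bar\alpha$. By (2), $v'\ge-K(t,v)$. The comparison theorem for differential inequalities, applied backwards from $\alpha$, gives $v\le s_{1,\alpha}$. Therefore

$$\Lambda(1,\alpha)\ge g_r(0)-g_r(\alpha)>\lambda_0.$$

It follows that $\Lambda(\theta,\alpha_\theta)=\lambda_0$ has a unique solution for $\theta$ near $1$, and that $\alpha_\theta\to\alpha_1$. By continuous dependence, $s_\theta(t)$ remains in $\operatorname{int}I_t$, the initial slopes $s_\theta(0)$ converge, and $\beta_\theta\to\beta_1$ uniformly.

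**Case (b): exactness and optimality.** On $[0,\alpha_\theta]$ we have $\beta_\theta''=-\lambda_2-\theta K(t,s_\theta(t))<0$, and $\beta_\theta'(\alpha_\theta)=0$. Hence $\beta_\theta$ is a penalty. It is the B-rex generated by $-\beta_\theta$ on this interval, continued beyond $\alpha_\theta$ by its second-order Taylor polynomial.

On the same interval,

$$(g_r+\beta_\theta)'(t)=s_\theta(t)-S(r+ta),\qquad(g_r+\beta_\theta)''(t)=Q(r+ta)-\theta K(t,s_\theta(t)).$$

Let $\theta>1$. Wherever the first derivative vanishes, the second is at most $(1-\theta)K(t,s_\theta(t))<0$. So $\beta_\theta$ is safe, and $\phi^\star\le\beta_\theta$.

Let $\theta<1$. By (2), each $t$ has an offset for which the first derivative vanishes and the second is positive. Lemma 3 gives $\beta_\theta\le\phi^\star$.

Letting $\theta\to1$ from both sides proves that $\phi^\star=\beta_1$.

**Case (c).** Let $\chi(t)=\int_0^t(\bar s(\tau)-\lambda_2\tau)_+\,d\tau$, so that $\chi\le\lambda_0$. Every $g_r+\chi$ is non-decreasing. Thus $\min\{\lambda_0,\chi(t)+\varepsilon t\}$ is safe for each $\varepsilon>0$, and $\phi^\star\le\chi$.

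Conversely, let $\phi$ be admissible. Since $\Gamma\le\lambda_0$, we have $g_r(t)+\phi(t)\ge g_r(0)$ for all $t\ge\eta$. By Theorem 2(ii), this extends to $[0,\eta]$. Monotonicity of $\phi$ gives $\phi(t)\ge g_r(0)-\min_{[0,t]}g_r$. Taking $r=r_j$ and passing to the limit in (10) yields $\phi\ge\chi$. ∎
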